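# GLINT: The Gaussian Limit of Validation-Guided Data Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as GLISTER use a small clean validation set to select training examples from a corrupted pool. We determine exactly how much robustness such a set provides when it is too small to train on.

Suppose that an $\alpha$ fraction of the pool is clean and the rest is adversarial. Clean gradients have covariance at most $I$ in $d$ dimensions, and some bounded moment above the second. Known methods have error polynomial in $1/\alpha$, which is unavoidable with $o(\log d)$ validation examples. Using the validation set alone requires $\Omega(d)$ examples.

We show that $d^{1-c}$ validation examples suffice to select, in polynomial time, an unweighted subset whose mean gradient has error $r^*(\alpha)+\epsilon$, where $r^*(\alpha)\le\sqrt{2\ln(1/\alpha)}$. For $\alpha\le1/2$, $r^*(\alpha)$ is the mean of the top $\alpha$ fraction of a standard Gaussian. No estimator with $o(d)$ validation examples improves on this constant, for any $\alpha$. If all moments are bounded, about $d^{3/4}$ validation examples suffice statistically. As a consequence, we obtain the optimal error floor for training smooth models on selected subsets.

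## 1 Introduction

GLISTER (Killamsetty et al. 2021) repeatedly selects training examples whose gradients align with the gradient of a validation loss. It works well empirically under heavy label noise and class imbalance. Its convergence theorem, however, depends on the angles between the selected gradients and the validation gradient, which are not controlled. The theorem also concerns only the empirical validation loss, so it does not explain why one should select data instead of training on the validation set.

We pursue three goals. **Goal 1:** Bound the error of the selected gradient against the *population* gradient, using too few validation examples to estimate that gradient. **Goal 2:** Find the smallest error that any method can achieve. **Goal 3:** Attain that error efficiently with an unweighted subset.

### 1.1 Background and Related Work

**Validation-Guided Selection:** Alignment with a validation gradient also underlies the methods of Ren et al. (2018), Xia et al. (2024) and Jain, Montanari and Sasoglu (2025). Ivanova and Ablin (2023) analyze a failure mode of the associated bilevel dynamics. Inane et al. (2026) prove statistical lower bounds for finding an optimal subset.

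**Robust Learning with Trusted Data:** Our model is the semi-verified model of Charikar, Steinhardt and Valiant (2017). The usual approach computes a short list of candidate means and chooses among them with the trusted sample. The known guarantees are as follows.

- Under bounded covariance the error is $O(\alpha^{-1/2})$ (Diakonikolas et al. 2021). Liu et al. (2023) prove a matching lower bound for trusted samples of logarithmic size.
- Under $q$ bounded moments, the best error for lists of dimension-independent size is $\Theta(\alpha^{-1/q})$ (Diakonikolas, Kane and Stewart 2018).
- Error of order $\sqrt{\log(1/\alpha)}$ has required sub-Gaussian data (Diakonikolas, Kane and Stewart 2018; see also Diakonikolas et al. 2024).

The closest work is by Chen, Compton, Kane and Li (2025). They obtain arbitrarily small error when the clean law is exactly $N(\mu,I)$. They also record the optimal semi-verified rates as an open question of Chaudhuri, Li and Courtade (2025).

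**Techniques:** We use Stein's equation (Stein 1972). Vectors of the form $\mathbb E[f(\langle w,x\rangle)x]-\mathbb E[f']w$ appear in FastICA (Hyvärinen 1999) and in non-Gaussian component analysis (Blanchard et al. 2006). Their noise-cancelling effect is analogous to the Onsager correction (Donoho, Maleki and Montanari 2009). Capped density matrices are used in list decoding by Cherapanamjeri, Mohanty and Yau (2020). Estimating a few high-variance directions from trusted data follows Diakonikolas et al. (2021) and Liu et al. (2023).

### 1.2 Our Contribution

Let $G\sim N(0,1)$ have density $\varphi$, and define $z_\alpha$ by $\Pr(G>z_\alpha)=\alpha$. Put
$$
r^*(\alpha)=\begin{cases}\varphi(z_\alpha)/\alpha, & \alpha\le 1/2,\\[2pt] \sqrt{\dfrac2\pi\cdot\dfrac{1-\alpha}{\alpha}}, & \alpha\ge 1/2.\end{cases}
$$
We prove that $r^*(\alpha)$ is the exact asymptotic minimax error for validation sizes $d^{1-o(1)}\le m=o(d)$. If all moments are bounded and the pool is polynomially large, the same holds for $d^{3/4+\delta}\le m=o(d)$. Throughout these ranges the validation mean has diverging worst-case error.

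For small $\alpha$ this is an exponential improvement. At $\alpha=10^{-4}$, the error is at least about $100$ with $o(\log d)$ validation examples, while $r^*(\alpha)<4$. The hardest instances are truncated Gaussians, so heavy tails carry no additional cost.

The proof rests on a dichotomy for GLISTER's alignment scores. If the scores look like a scale mixture of centered Gaussians, then no $\alpha$ fraction of the pool can have a large average score. Otherwise, their non-Gaussianity can be converted into an almost noiseless direction that improves the gradient estimate.

## 2 Problem Formulation

**Notation:** The pool is $\mathcal U=\{x_1,\dots,x_n\}\subset\mathbb R^p$, which one should think of as per-example gradients. For an unknown set $A$ with $|A|\ge\alpha n$, the points $(x_i)_{i\in A}$ are i.i.d. from a law $P$ with mean $\mu$. The other points are arbitrary and may depend on the clean ones. The validation set $\mathcal V$ consists of $m$ samples from $P$, independent of $\mathcal U$. We seek a set $S$ of $k$ pool points whose mean is close to $\mu$.

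We write $\operatorname{avg}$ for an average over the pool, and $\operatorname{avg}_A$ for an average over $A$. Asymptotics are as $d\to\infty$, with $\alpha\in(0,1)$, $\delta\in(0,1/4]$ and $\epsilon>0$ fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over instances.

The class $\mathcal P_\delta$ consists of the laws with $\operatorname{Cov}(P)\preceq I$ and $\operatorname{tr}\operatorname{Cov}(P)\le d$ that satisfy
$$
\mathbb E\min\{1,\rho^4\}\le d^{-1-\delta},\qquad \rho=\langle X-\mu,X'-\mu\rangle/d, \tag{1}
$$
for independent $X,X'\sim P$. Thus $d\le p$ is an effective dimension. With $\delta=0$, condition (1) already follows from the covariance bounds, since $\mathbb E\rho^2\le1/d$.

**Special Cases:** Suppose that $p=d$ and $\mathbb E|\langle X-\mu,e\rangle|^q\le\kappa$ for all unit vectors $e$ and some $q\in(2,4]$. Conditioning on $X'$ and applying Minkowski's inequality gives $\mathbb E|\rho|^q\le\kappa^2d^{-q/2}$. Hence (1) holds for every $\delta<q/2-1$ and large $d$.

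Two kinds of corruption are studied in GLISTER. Under label noise, each label is kept with probability at least $\alpha$. Under class imbalance, each example is kept with probability at least $\alpha$. Both produce a pool law $Q\ge\alpha P$, which fits our model up to an $o(1)$ change in $\alpha$.

## 3 GLINT Framework

**Theorem 1.** *There is $c=c(\alpha,\delta,\epsilon)>0$ with the following property. Let $P\in\mathcal P_\delta$, $n\le d^{1/\delta}$, $d^{1+\delta}\le k\le\alpha n/2$ and $m\ge d^{1-c}$. Then Algorithm 1 runs in time $\operatorname{poly}(n,p)$ and w.h.p. returns a set $S$ of size $k$ with*
$$
\Big\|\frac1k\sum_{i\in S}x_i-\mu\Big\|\le r^*(\alpha)+\epsilon. \tag{2}
$$
*Moreover, for each integer $l\ge1$, the choice $c=\delta/(20000\,l^2)$ suffices for error $\sqrt{2l}\,\alpha^{-1/(2l)}+\epsilon$.*

Running time is measured in real arithmetic, with eigendecomposition and convex quadratic programming as primitives. Taking $l=\lceil\ln(1/\alpha)\rceil$ gives error $O(\sqrt l)$ with an explicit exponent.

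**Theorem 2.** *Let $P$ be a law on $\mathbb R^d$ with $\operatorname{Cov}(P)\preceq I$. Suppose that for each $J$, its $J$th central moments in all unit directions are at most a constant $\kappa_J$. There is $C_0=C_0(\alpha,\delta,\epsilon)$ such that, if $n\ge d^{C_0}$, $d^{1+\delta}\le k\le\alpha n/2$ and*
$$m\ge d^{3/4+\delta},$$
*then a selection rule attains (2) w.h.p.*

We make no running-time claim in Theorem 2.

### 3.1 Scores and Their Correction

Let $\Gamma(a,v)$, for $v\ge0$, be a polynomial in $a$ of degree at most $j$, where $j\ge2$. Put $\bar\Gamma(v)=\mathbb E\,\Gamma(\sqrt v\,G,v)$. Stein's equation
$$
af(a,v)-v\,\partial_af(a,v)=\Gamma(a,v)-\bar\Gamma(v) \tag{3}
$$
has a solution $f$ that is a polynomial in $a$ of degree less than $j$. Indeed, for $\Gamma=a^l$ the solutions are $f_0=0$, $f_1=1$ and $f_l=a^{l-1}+(l-1)vf_{l-2}$, and the general case follows by linearity. Call $\Gamma$ *admissible* if $\Gamma\ge0$, $\sup\bar\Gamma<\infty$, and the coefficients of $f$ are bounded Lipschitz functions of $v$.

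Set
$$
c=\frac{\delta}{5000j^2},\qquad K=d^c,\qquad M=K^{8j}=d^{\delta/(625j)}.
$$
All counts below are rounded up. After discarding surplus samples, $m=d/K$ in Theorem 1 and $m=d^{3/4+\delta}$ in Theorem 2. In both cases $m\ge d^{3/4}$ and $d\ge M^{1000}$. Define
$$
s=m/M^{26},\qquad \mathcal C=\{C:\ 0\preceq C\preceq I/s,\ \operatorname{tr}C\le1\}.
$$
Every $C\in\mathcal C$ has $\|C\|_F\le s^{-1/2}$.

Preprocessing produces vectors $z_i$ and an unknown target $\nu$, which is a projection of $\mu$. Given a current estimate $\hat\nu$, let $u=\nu-\hat\nu$. Let $w=u/\hat r$, where $\hat r$ estimates $\|u\|$. For $C\in\mathcal C$, define
$$
a_i=\langle z_i,w\rangle,\qquad v_i=z_i^\top Cz_i,
$$
$$
g=\operatorname{avg} f(a_i,v_i)z_i,\qquad H=\operatorname{avg}\partial_af(a_i,v_i)\,z_iz_i^\top .
$$
Here $a_i$ is the noiseless alignment score, and $v_i$ serves as its variance. By (3),
$$
\operatorname{avg}\big[\Gamma(a_i,v_i)-\bar\Gamma(v_i)\big]=\langle g,w\rangle-\langle H,C\rangle. \tag{4}
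$$

The scores $a_i$ are unknown, but polynomials in them have unbiased estimates. Take the means $y_1,\dots,y_j$ of $j$ fresh validation batches and put $\omega_t=(y_t-\hat\nu)/\hat r$. Replace $a_i^l$ by the average of $\prod_{t\in I}\langle z_i,\omega_t\rangle$ over the $l$-element subsets $I\subseteq[j]$. This defines $\hat g$ and $\hat H$.

The estimate $\hat g$ is very noisy. Its first-order noise is $H(\bar\omega-w)$, where $\bar\omega$ is the mean of the $\omega_t$. We cancel this noise by subtracting $B\bar\omega$, where $B$ is $\hat H$ with its few largest eigenvalues lowered. The matrix $C$ is chosen so that the subtraction reduces the correlation with $w$ by at most about $\langle H,C\rangle$. By (4), any remaining excess of $\Gamma$ over its Gaussian mean is then a usable signal.

### 3.2 Implementation Aspects

A *large* batch has $m/M^9$ validation points, and a *small* batch has $m/M^{44}$. Every batch is fresh, and is translated and projected in the same way as the pool.

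> **Algorithm 1: GLINT**
>
> 1. Preprocess as in Lemma 1, and set $\hat\nu=0$.
> 2. For $t=1,\dots,M^8$:
>    - **(a)** From two large-batch means, compute $\hat r^2=\langle y-\hat\nu,y'-\hat\nu\rangle$. If $\hat r^2\le K^{-2}$, go to Step 3. For this round only, replace by zero each $z_i$ with $|\langle z_i,\hat\nu\rangle|>K^6$.
>    - **(b)** Set $C=0$ and repeat the following at most $M^{34}$ times. Compute $\hat H$ from $j$ small batches and clip its eigenvalues to $[-M^2,M^2]$. Let $C'\in\mathcal C$ maximize $\langle\hat H,C'\rangle$, with maximum value $\lambda$. If $\lambda\le\langle\hat H,C\rangle+1/M$, go to (c). Otherwise set $C\leftarrow C+M^{-30}(C'-C)$.
>    - **(c)** Form $B$ from $\hat H$ by lowering all eigenvalues above $\lambda$ to $\lambda$. From $j$ large batches, compute $\hat F=\hat g-B\bar\omega$.
>    - **(d)** Let $\Pi_t$ be the projector onto $\operatorname{span}(\hat F,\hat\nu)$. With a large-batch mean $y$, set $\hat\nu\leftarrow\hat\nu+\Pi_t(y-\hat\nu)$.
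> 3. Add the estimate of $\mu-\nu$ from Step 1 to $\hat\nu$, obtaining $\hat\mu$. Round $\hat\mu$ to a subset by Lemma 4.

Call a family $(z_i)$ *regular for* $\nu$ if it has a distinguished subset $A$ of density at least $\alpha-o(1)$ and satisfies the following.

- **(R1)** $\|\nu\|\le K$ and $\operatorname{avg}z_iz_i^\top\preceq K^4I$. Also, $\operatorname{avg}(z_i^\top Cz_i)^2\le M^{27}$ for all $C\in\mathcal C$.
- **(R2)** $\operatorname{avg}_{i,i'}|\langle z_i,z_{i'}\rangle|^l\le m^{l-1}M^{-140j}$ for $3\le l\le j$.
- **(R3)** $|\langle z_i,\nu\rangle|\le3K^6$ for every $i$.
- **(R4)** $\|\operatorname{avg}_Az_i-\nu\|=o(1)$, and $\operatorname{avg}_Az_i^\top Cz_i\le1+o(1)$ uniformly over $C\in\mathcal C$.

**Lemma 1 (Preprocessing).** *Under the hypotheses of either theorem, three quarters of $\mathcal V$ suffice to compute, w.h.p., a new origin, an orthogonal projector $\Pi$, an estimate of $(I-\Pi)\mu$ with error $o(1)$, and a family that is regular for $\nu=\Pi\mu$. All but $o(|A|)$ clean points satisfy $\|x_i\|\le K\sqrt d$, and the mean of those that do is $\mu+o(1)$. For Theorem 1 the computation takes polynomial time.*

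**Lemma 2 (Gaussian comparison).** *For a regular family and an admissible $\Gamma$, Step 2 uses $o(m)$ validation points. Let $r=\|\nu-\hat\nu\|$ at its end. W.h.p., either $r=o(1)$, or there are numbers $a_i\in\mathbb R$ and $v_i\ge0$ with*
$$
\operatorname{avg}\Gamma(a_i,v_i)\le\sup\bar\Gamma+o(1),\qquad \operatorname{avg}_Aa_i\ge r-o(1),\qquad \operatorname{avg}_Av_i\le1+o(1).
$$

**Lemma 3 (Test function).** *There are $\beta>0$, $\gamma\in\mathbb R$ and an admissible $\Gamma$, depending only on $\alpha$ and $\epsilon$, such that*
$$
\Gamma(a,v)\ge a-\beta v-\gamma,\qquad \beta+\gamma+\alpha^{-1}\sup\bar\Gamma\le r^*(\alpha)+\epsilon/2 .
$$

**Lemma 4 (Rounding).** *Given the conclusions of Lemma 1 and any $\hat\mu$, one can efficiently select $k$ pool points whose mean is w.h.p. within $\|\hat\mu-\mu\|+o(1)$ of $\mu$.*

The lemmas are proved in Appendices A–D.

*Proof of Theorems 1 and 2.* By Lemmas 1 and 4, it suffices to bound $r$. In the second alternative of Lemma 2, nonnegativity of $\Gamma$ gives
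$$\operatorname{avg}_A\Gamma(a_i,v_i)\le\alpha^{-1}\sup\bar\Gamma+o(1).$$
For the test function of Lemma 3, the left side is at least $r-\beta-\gamma-o(1)$. This proves (2).

For the explicit bound, take $\Gamma=(a^2/(1+v))^l$ and $j=2l$. The coefficients of $f$ are multiples of $v^i/(1+v)^l$ with $i<l$, so $\Gamma$ is admissible. It is jointly convex, and $\bar\Gamma\le(2l-1)!!\le l^l$. Jensen's inequality gives $(r^2/2)^l\le l^l/\alpha+o(1)$, as required. ∎

### 3.3 Convergence Analysis

Let $L(\theta)=\mathbb E_{Z\sim P}\,\ell(\theta,Z)$ be $\mathcal L$-smooth, with $\nabla L=\mathbb E\nabla\ell$ and $L(\theta_0)-\inf L\le\Delta$. Assume that the law of $\nabla\ell(\theta,Z)/\sigma$ lies in $\mathcal P_\delta$ for every $\theta$. Let the pool be i.i.d. from any law $Q\ge\alpha P$.

Fix $T$, and split the pool and the validation set into $T$ equal parts. In round $t$, apply GLINT to the rescaled gradients at $\theta_t$ on part $t$. Then take a gradient step of size $1/\mathcal L$ on the average loss of the selected subset.

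**Theorem 3.** *There is $c=c(\alpha,\delta,\epsilon)>0$ such that, if $m\ge Td^{1-c}$, $n\le d^{1/\delta}$ and $d^{1+\delta}\le k\le\alpha n/(3T)$, then w.h.p.*
$$
\frac1T\sum_{t<T}\|\nabla L(\theta_t)\|^2\le\frac{2\mathcal L\Delta}{T}+\sigma^2(r^*(\alpha)+\epsilon)^2 .
$$
*If $L$ is also $\tau$-strongly convex, then w.h.p.*
$$
L(\theta_T)-\inf L\le\Big(1-\frac{\tau}{\mathcal L}\Big)^T\Delta+\frac{\sigma^2(r^*(\alpha)+\epsilon)^2}{2\tau}.
$$

The theorem makes no assumption about gradient angles, and $L$ is the population risk. The proof is in Appendix E.

## 4 Lower Bounds

**Theorem 4.** *Let $n\to\infty$. For every estimator $\hat\mu(\mathcal U,\mathcal V)$ there are instances on $\mathbb R^d$, with $\operatorname{Cov}(P)\preceq I$, on which the following hold w.h.p.*

*(a) If $m=o(d)$, then $\|\hat\mu-\mu\|\ge r^*(\alpha)-\epsilon$.*

*(b) If $m=o(\log d)$, then $\|\hat\mu-\mu\|\ge\sqrt{(1-\alpha)/\alpha}-\epsilon$.*

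*(c) If $m=o(d)$ and $\alpha<1/2$, then $\|\hat\mu-\mu\|\ge1-\epsilon$.*

*In (a) and (b), $P$ has dimension-independent directional moments of every order, so it lies in $\mathcal P_\delta$. In (c), condition (1) is not imposed.*

Part (a) matches Theorems 1 and 2. Part (b) is essentially the known barrier (Diakonikolas, Kane and Stewart 2018; Liu et al. 2023), included to show that it applies to the same class. Since $r^*(0.45)<0.9$, part (c) shows that Theorem 1 is false without (1).

The error floors in Theorem 3 are also optimal. For $\ell(\theta,Z)=\frac\tau2\|\theta\|^2-\sigma\langle\theta,Z\rangle$, we have
$$\|\nabla L(\theta)\|=\sigma\|\tau\theta/\sigma-\mu\|,\qquad L(\theta)-\inf L=\|\nabla L(\theta)\|^2/(2\tau),$$
so part (a) applies to any learner.

## 5 Conclusion

A sublinear validation set reduces robust data selection to its Gaussian worst case, and the resulting error is exactly $r^*(\alpha)$.

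The results are asymptotic, the exponent $c$ is very small, and we claim no practical speedup. The validation set must be independent of the corruptions. We do not determine the smallest validation size that attains $r^*(\alpha)$. Under the hypotheses of Theorem 2, our bounds place it between order $\log d$ and $d^{3/4+o(1)}$.

## Appendix A. Proof of Preprocessing (Lemma 1)

To *zero* a point is to replace it by $0$ while keeping its index. Zeroing preserves (R1)–(R3) and the second part of (R4). We also use the following consequence of Cauchy–Schwarz.

**(Z)** If $\operatorname{avg}z_iz_i^\top\preceq K^4I$, then zeroing $O(K^{-6})n$ points of $A$ changes $\operatorname{avg}_Az_i$ by $O(1/K)$.

### A.1 The Setting of Theorem 1

Split $\mathcal V$ into four equal parts, and reserve the last for Step 2 of the algorithm. Note that $|A|\ge d^{1+\delta}$.

**Centering and truncation.** Move the origin to the mean of the first part. Then $\mathbb E\|\mu\|^2=O(K)$, so $\|\mu\|\le K$ w.h.p. We condition on such an origin, which is independent of the pool.

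Let $x_i^\circ=x_i\mathbf 1\{\|x_i\|\le K\sqrt d\}$, and define $X^\circ$ likewise for $X\sim P$. The truncation probability is at most $2/K^2$. Hence
$$\|\mathbb EX^\circ-\mu\|\le\sqrt{2/K^2}+2\|\mu\|/K^2=O(1/K).$$
The sampling variance of $\operatorname{avg}_Ax_i^\circ$ is at most $K^2d/|A|=o(1)$, so $\operatorname{avg}_Ax_i^\circ=\mu+o(1)$ w.h.p. By Markov's inequality, at most a $K^{-3/2}$ fraction of $A$ is truncated w.h.p. Since $\|\mu\|\le K$, the mean of the untruncated clean points is also $\mu+o(1)$.

We have $\mathbb E X^\circ X^{\circ\top}\preceq I+\mu\mu^\top$. The squared Frobenius error of its empirical version has expectation at most $K^4d^2/|A|$. Thus, w.h.p.,
$$
\operatorname{avg}_Ax_i^\circ x_i^{\circ\top}\preceq I+E,\qquad \|E\|_F\le K^2+K^3d^{(1-\delta)/2}=o(\sqrt s). \tag{5}
$$

If neither $X$ nor $X'$ is truncated, then $|\rho|\le4K^2$ and $|\langle X,X'\rangle-d\rho|\le3K^2\sqrt d$. By (1), $\mathbb E\langle X^\circ,X'^\circ\rangle^4=O(K^8d^{3-\delta})$. The diagonal terms of the empirical double average contribute at most $K^8d^4/|A|$, which is no larger. Hence, w.h.p.,
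$$
\big\|\operatorname{avg}_A(x_i^\circ)^{\otimes4}\big\|_F^2\le K^9d^{3-\delta}. \tag{6}
$$

**Projection.** Let $\Pi$ remove the eigenvectors of $\operatorname{avg}x_i^\circ x_i^{\circ\top}$ with eigenvalue above $K^4$. There are at most $d/K^2$ of them. The second part of $\mathcal V$ therefore estimates $(I-\Pi)\mu$ with mean squared error $O(1/K)$.

Put $z_i=\Pi x_i^\circ$ and $\nu=\Pi\mu$. Then $\operatorname{avg}z_iz_i^\top\preceq K^4I$. For $C\in\mathcal C$, we have $z_i^\top Cz_i\le K^2d/s\le K^3M^{26}$ and $\operatorname{avg}z_i^\top Cz_i\le K^4$. This proves (R1). Also, (5) gives $\operatorname{avg}_Az_i^\top Cz_i\le1+\|E\|_F/\sqrt s$, so (R4) holds.

**Removing large overlaps.** The trace and operator bounds give
$$\operatorname{avg}_{i,i'}\langle z_i,z_{i'}\rangle^2\le K^6d,\qquad \|\operatorname{avg}z_i^{\otimes4}\|_F^2\le K^{10}d^3.$$
Let $D_i=\operatorname{avg}_{i'}\langle z_i,z_{i'}\rangle^4$. Projection does not increase the norm in (6), so
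$$
\operatorname{avg}_AD_i=\big\langle\operatorname{avg}_Az_i^{\otimes4},\operatorname{avg}z_i^{\otimes4}\big\rangle\le K^{10}d^{3-\delta/2}.
$$
Zero every point with $D_i>K^{16}d^{3-\delta/2}$. This affects at most a $K^{-6}$ fraction of $A$. Afterwards, Cauchy–Schwarz between the second and fourth moments gives
$$\operatorname{avg}_{i,i'}|\langle z_i,z_{i'}\rangle|^3\le K^{11}d^{2-\delta/4}.$$
Since $|\langle z_i,z_{i'}\rangle|\le K^2d$, for $3\le l\le j$ we obtain
$$
\operatorname{avg}_{i,i'}|\langle z_i,z_{i'}\rangle|^l\le K^{3l+4}m^{l-1}d^{-\delta/4}\le m^{l-1}M^{1-156j}.
$$
This proves (R2).

**Removing large scores.** Estimate every $\langle z_i,\nu\rangle$ by the median of means over $\lceil10\ln n\rceil$ blocks of the third part of $\mathcal V$. By Chebyshev's and Hoeffding's inequalities and a union bound, all errors are $O(K^{3/2}\sqrt{\ln n})\le K^6$ w.h.p.

Zero the points whose estimate exceeds $2K^6$ in absolute value. This gives (R3). Each of these points has $|\langle z_i,\nu\rangle|>K^6$, so by (R1) there are at most $K^{-6}n$ of them. By (Z), the last two operations preserve (R4). ∎

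### A.2 The Setting of Theorem 2

We use one result of Charikar, Steinhardt and Valiant (2017). If $n\ge d/\alpha$ and $\operatorname{Cov}(P)\preceq I$, then w.h.p. one can compute from the pool $O(1/\alpha)$ vectors, one of which is within $O(\sqrt{\log(2/\alpha)/\alpha})$ of $\mu$.

Project one validation point onto the affine span of these vectors, and take the result as the origin. Its conditional mean squared error is $O(1)$, so $\|\mu\|\le K$ w.h.p. Set $\Pi=I$.

Let $\eta=d^{-4j-9}$. Choose an even constant $J$ with $K^{-J}\le\eta/d^2$, and take $C_0=J+1$. For $l\in\{1,2,J\}$, the empirical tensor $\operatorname{avg}_A(x_i-\mu)^{\otimes l}$ has expected squared Frobenius error $O(d^l/|A|)=o(1)$. Thus, w.h.p., the clean points have mean $\mu+o(1)$, covariance at most $(1+o(1))I$, and $J$th central moments $O(1)$ in all directions.

Zero the points of norm above $K\sqrt d$. Then, while some unit vector $e$ has $|\langle x_i,e\rangle|>K^2/2$ for more than $\eta n$ points, zero those points. There are at most $1+1/\eta$ steps in all, and each zeroes an $O(K^{-J})$ fraction of $A$. In total at most a $1/d$ fraction of $A$ is zeroed. By Cauchy–Schwarz, this moves the clean mean by $O(K/\sqrt d)=o(1)$. The same bound proves the assertion about clean points of norm at most $K\sqrt d$.

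The filtered pool has directional second moments at most $K^4/4+o(1)$ and directional fourth moments at most $K^8/16+o(1)$. Let $(z_i)$ be a sample of $n'=d^{2j+4}$ of its points, drawn with replacement, and let $A$ now denote the sampled clean indices. By Chebyshev's inequality, sampling changes the moment tensors of order at most four by $o(1)$ in Frobenius norm. This holds both for the pool and for its clean part.

Convexity gives
$$\operatorname{avg}(z_i^\top Cz_i)^2\le\max_{\|e\|=1}\operatorname{avg}\langle z_i,e\rangle^4\le K^8,$$
so (R1) holds. Since $\mu^\top C\mu\le K^2/s=o(1)$, (R4) holds as well.

Because $n'^2\eta=1/d$, w.h.p. every sampled point has $|\langle z_i,\mu\rangle|\le K^3$, and every pair $i\ne i'$ has $|\langle z_i,z_{i'}\rangle|\le K^3\sqrt d$. The first fact gives (R3). For $3\le l\le j$ we have $l/2\le3(l-1)/4$, so the second gives
$$
\operatorname{avg}_{i,i'}|\langle z_i,z_{i'}\rangle|^l\le K^{3l}d^{l/2}+\frac{(K^2d)^l}{n'}\le2K^{3j}m^{l-1}d^{-2\delta}.
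$$
This implies (R2). ∎

## Appendix B. Proof of the Gaussian Comparison (Lemma 2)

Step 2 uses at most $(j+3)M^8$ large batches and $jM^{42}$ small batches, which is $o(m)$ points. Every probability bound below is conditional on the past. We argue by induction over the rounds, maintaining $\|u\|^2\le K^2+1$ and hence $\|\hat\nu\|\le3K$.

### B.1 Normalization

The estimate $\hat r^2$ is unbiased for $\|u\|^2$. Its variance is at most
$$2\|u\|^2M^9/m+dM^{18}/m^2\le M^{-400}.$$
Its error is therefore at most $M^{-10}$, except with probability $M^{-100}$. If the algorithm leaves the loop in (a), then $\|u\|=o(1)$ and we are done. Otherwise $\hat r\ge1/K$ and $|\|w\|^2-1|\le M^{-9}$.

By (R1), step (a) zeroes at most $9K^{-6}n$ points, so regularity is preserved by (Z). By (R3), the remaining scores satisfy $|a_i|\le4K^7$. Admissibility now implies, for large $d$, that:

- $|\partial_a^lf(a_i,v)|\le M$ for all $l\ge0$ and $v\ge0$;
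- $v\mapsto\partial_af(a_i,v)$ is $M$-Lipschitz.

Together with (R1), these give $\|H\|_{\rm op}\le M^2$ and $\|g\|\le M^2$.

### B.2 The Noise Expansion

Write $\omega_t=w+\xi_t$. The $\xi_t$ are independent and centered, with covariance at most $\varsigma^2I$. Here $\varsigma^2=M^{10}/m$ for large batches and $\varsigma^2=M^{45}/m$ for small batches.

For a polynomial $h$ of degree at most $j$, our estimate of $h(a_i)$ equals
$$
\sum_{I\subseteq[j]}\frac{(j-|I|)!}{j!}\,h^{(|I|)}(a_i)\prod_{t\in I}\langle z_i,\xi_t\rangle. \tag{7}
$$
For $h(a)=a^l$ this follows by counting the $l$-subsets that contain $I$, and the general case follows by linearity. Terms with different $I$ are uncorrelated.

Contracting a fixed tensor with $l$ of the $\xi_t$ multiplies its squared Frobenius norm by at most $\varsigma^{2l}$ in expectation. Take $b=1$ for $\hat g$ and $b=2$ for $\hat H$. A term with $|I|=l$ then has second moment at most
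$$
\varsigma^{2l}\big\|\operatorname{avg}h_i^{(l)}(a_i)z_i^{\otimes(l+b)}\big\|_F^2\le\varsigma^{2l}M^2\operatorname{avg}_{i,i'}|\langle z_i,z_{i'}\rangle|^{l+b}, \tag{8}
$$
where $h_i=f(\cdot,v_i)$ for $\hat g$ and $h_i=\partial_af(\cdot,v_i)$ for $\hat H$.

### B.3 Step (b) Terminates

For $\hat H$, the noise terms have $1\le l\le j-2$. By (8) and (R2),
$$
\mathbb E\|\hat H-H\|_F^2\le2^jmM^{45j+2-140j}\le mM^{-90}.
$$
Clipping is the projection onto a convex set containing $H$, so it cannot increase the error. Except with probability $M^{-44}$, therefore,
$$
\|\hat H-H\|_F\le M^{-23}\sqrt m,\qquad \sup_{C''\in\mathcal C}|\langle\hat H-H,C''\rangle|\le M^{-10}. \tag{9}
$$

Step (b) is Frank–Wolfe ascent on
$$
\Psi(C)=\operatorname{avg}\int_0^{z_i^\top Cz_i}\partial_af(a_i,v)\,dv .
$$
The gradient of $\Psi$ is $H$. Moreover, $\Psi(0)=0$ and $\Psi\le M^2$ on $\mathcal C$.

If the stopping test fails, (9) gives $\langle H,C'-C\rangle\ge1/(2M)$. By the Lipschitz bound and (R1), the update then increases $\Psi$ by at least
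$$
\frac{M^{-30}}{2M}-\frac M2\,M^{-60}\cdot2M^{27}\ge\frac{M^{-31}}4 .
$$
So the test succeeds after at most $4M^{33}$ updates. At that point,
$$
0\le\lambda\le\langle H,C\rangle+2/M. \tag{10}
$$

### B.4 The Corrected Vector Has Little Noise

Fewer than $s$ eigenvalues of $\hat H$ exceed $\lambda$. Otherwise, the projector onto $s$ of the corresponding eigenvectors, divided by $s$, would lie in $\mathcal C$ and have value above $\lambda$.

Each of these eigenvalues is lowered by at most $M^2$. Using (9), we get
$$
B\preceq\lambda I,\qquad \|B\|_{\rm op}\le M^2,\qquad \|H-B\|_F^2\le5mM^{-22}.
$$

Let $F=g-Bw$. By (7), the first-order part of $\hat F-F$ is $(H-B)(\bar\omega-w)$. Its second moment is at most $(M^{10}/m)\|H-B\|_F^2\le5M^{-12}$.

By (8) and (R2), each term of order $l\ge2$ has second moment at most $M^{10j+2-140j}$. Hence, except with probability $6M^{-10}$,
$$
\|\hat F-F\|\le1/M,\qquad \|\hat F\|\le4M^2. \tag{11}
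$$

### B.5 Some Round Makes Little Progress

Let $u_t$ be the residual at the start of round $t$, and let $\xi$ be the noise of the batch in step (d). Then
$$
\|u_{t+1}\|^2=\|u_t\|^2-\|\Pi_tu_t\|^2+\|\Pi_t\xi\|^2 .
$$
The last term has expectation at most $2M^9/m$. It is therefore at most $M^{-9}$, except with probability $M^{-100}$.

All the failure probabilities above sum to $o(1)$, and we work on the complementary event. The total increase of $\|u_t\|^2$ is at most $1/M$, which completes the induction. It also shows that the final residual satisfies $r\le\|u_t\|+o(1)$ for every $t$.

Since $\sum_t\|\Pi_tu_t\|^2\le K^2+1$, some round has $\|\Pi_tu_t\|^2\le M^{-7}$. In that round $\|\Pi_tw\|\le M^{-3}$. Both $\hat F$ and $\hat\nu$ lie in the range of $\Pi_t$, so by (11),
$$\langle F,w\rangle=o(1),\qquad \langle\hat\nu,w\rangle=o(1).$$
Using (10),
$$
\langle g,w\rangle=\langle F,w\rangle+w^\top Bw\le\lambda\|w\|^2+o(1)\le\langle H,C\rangle+o(1).
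$$
By (4), this is the first inequality of the lemma.

By (R4),
$$
\operatorname{avg}_Aa_i=\langle u_t,w\rangle+\langle\hat\nu,w\rangle+o(1)=\|u_t\|+o(1)\ge r-o(1),
$$
which is the second. The third is part of (R4). ∎

## Appendix C. Construction of the Test Function (Lemma 3)

### C.1 The Gaussian Extremal Problem

Let $\psi(q)=\varphi(z_q)/q$, with $\psi(1)=0$. This is the largest conditional mean of $G$ on an event of probability $q$.

Regard $\psi$ and $z=z_q$ as functions of $t=1/q$. Differentiation gives $\psi'=(\psi-z)/t$ and $\psi''=-1/(t^2\psi)$. Hence
$$
(\psi^2)''=2\big((\psi-z)^2-1\big)/t^2 .
$$
The Gaussian mean excess $\psi-z$ is decreasing in $z$, and it equals $\sqrt{2/\pi}<1$ at $t=2$. Thus $\psi^2$ is convex on $[1,t_0]$ and concave on $[t_0,\infty)$ for some $t_0<2$.

The tangent to $\psi^2$ at $t=2$ is $\frac2\pi(t-1)$, which also agrees with $\psi^2$ at $t=1$. It follows that $t\mapsto r^*(1/t)^2$ is a concave majorant of $\psi^2$.

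Write $R=r^*(\alpha)$, and let $\zeta\ge0$ be the slope of this majorant at $t=1/\alpha$. Then
$$\psi(q)^2\le R^2+\zeta(1/q-1/\alpha)\qquad\text{for all }q\in(0,1].$$
Set
$$
\beta=R/2,\qquad \gamma=\frac{R^2-\zeta/\alpha}{2R},\qquad b(v)=\beta v+\gamma .
$$
For every $v\ge0$ and every event $\mathcal E$ of probability $q$,
$$
\mathbb E\big[(\sqrt v\,G-b(v))\mathbf 1_{\mathcal E}\big]\le q\big(\sqrt v\,\psi(q)-\beta v-\gamma\big)\le q\Big(\frac{\psi(q)^2}{2R}-\gamma\Big)\le\frac{\zeta}{2R}.
$$
Consequently,
$$
\beta+\gamma+\alpha^{-1}\sup_{v\ge0}\mathbb E(\sqrt v\,G-b(v))_+\le R. \tag{12}
$$

### C.2 Polynomial Majorants

Let $\epsilon'=\alpha\epsilon/4$. Choose $V$ so that $b(v)>0$ and $3v^2/b(v)^3\le\epsilon'$ for all $v\ge V$. For such $v$, the function
$$\Gamma_\infty(a,v)=a^4/b(v)^3$$
majorizes $(a-b(v))_+$ and has Gaussian mean at most $\epsilon'$.

For bounded $v$ we use band-limited mollification, as in Kane, Nelson and Woodruff (2010). Let $W$ have density proportional to $(\sin x/x)^4$, and put $h(x)=\mathbb E(x+\eta W)_+$ with $\eta=\epsilon'/\mathbb E|W|$. Then $x_+\le h(x)\le x_++\epsilon'$.

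The function $h''$ is a probability density whose Fourier transform is supported in $[-\Omega,\Omega]$, where $\Omega=4/\eta$. Fourier inversion gives $|h^{(j)}|\le\Omega^{j-1}$ for $j\ge2$. For even $j\ge4$, define
$$
\Gamma_0(a,v)=\sum_{l<j}\frac{h^{(l)}(-b(v))}{l!}a^l+\frac{\Omega^{j-1}}{j!}a^j .
$$
Taylor's theorem gives
$$
(a-b(v))_+\le\Gamma_0(a,v)\le(a-b(v))_++\epsilon'+2\Omega^{j-1}a^j/j!.
$$
For $v\le V+1$, the last term has Gaussian mean at most $2\Omega^{j-1}((V+1)/2)^{j/2}/(j/2)!$. Choose $j$ large enough that this is at most $\epsilon'$.

Let $\chi(v)$ interpolate linearly from $1$ on $[0,V]$ to $0$ on $[V+1,\infty)$, and set
$$\Gamma=\chi\Gamma_0+(1-\chi)\Gamma_\infty.$$
Then $\Gamma\ge(a-b(v))_+$, and its Gaussian mean exceeds that of $(a-b(v))_+$ by at most $2\epsilon'$. With (12), this gives the required inequalities.

Finally, the coefficients of the Stein solution $f$ are Lipschitz on $[0,V+1]$. Beyond that interval, $f=(a^3+3va)/b(v)^3$. Hence $\Gamma$ is admissible. ∎

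## Appendix D. Proof of Rounding (Lemma 4)

Keep the original pool points with $\|x_i\|\le K\sqrt d$. Project $\hat\mu$ onto the convex set
$$
\Big\{\frac1k\sum_iq_ix_i:\ 0\le q_i\le1,\ \sum_iq_i=k\Big\}.
$$
At least $k$ clean points are kept, so this set contains their mean, which is $\mu+o(1)$. Since projection is nonexpansive, the result is within $\|\hat\mu-\mu\|+o(1)$ of $\mu$.

Round its coefficients by dependent rounding (Srinivasan 2001). While two coordinates $q_i,q_{i'}$ are fractional, add $D$ to one and $-D$ to the other. Here $D$ is a centered two-valued random variable, each of whose values makes one of the two coordinates integral and keeps both in $[0,1]$. The process is a martingale and ends at the indicator of a $k$-element set.

Each step increases $\mathbb E\|q\|^2$ by $2\mathbb ED^2$, so $\sum\mathbb ED^2\le k/2$. By orthogonality of martingale increments, the selected mean has mean squared rounding error at most
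$$k^{-2}\cdot\frac k2\cdot4K^2d=\frac{2K^2d}{k}=o(1).\qquad∎$$

## Appendix E. Proof of Convergence (Theorem 3)

Choose $\alpha'\in(3\alpha/4,\alpha)$ with $r^*(\alpha')\le r^*(\alpha)+\epsilon/2$. Write $Q=\alpha P+(1-\alpha)Q'$. W.h.p., each of the $T$ parts of the pool has a clean fraction of at least $\alpha'$.

Part $t$ is independent of $\theta_t$. Theorem 1, applied with $\alpha'$ and $\epsilon/2$, therefore shows that w.h.p. every selected gradient has error at most $\varepsilon_0=\sigma(r^*(\alpha)+\epsilon)$. Smoothness gives
$$
L(\theta_{t+1})\le L(\theta_t)-\frac{\|\nabla L(\theta_t)\|^2-\varepsilon_0^2}{2\mathcal L}.
$$
Summing over $t$ proves the first claim. For the second, substitute $\|\nabla L\|^2\ge2\tau(L-\inf L)$ and iterate. ∎

## Appendix F. Proof of the Lower Bounds (Theorem 4)

Each construction has a fixed law $Q$, a random unit vector $e$, and an event $\mathcal E_e$ with $Q(\mathcal E_e)=\alpha'>\alpha$. The clean law $P_e=Q(\cdot\mid\mathcal E_e)$ has mean $re$ and covariance at most $I$.

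Draw the pool i.i.d. from $Q$, and call the points in $\mathcal E_e$ clean. Given which indices are clean, those points are i.i.d. from $P_e$, and w.h.p. there are at least $\alpha n$ of them.

Given $e$, the pair $(\mathcal U,\mathcal V)$ has density at most $\alpha^{-m}$ with respect to $Q^{n+m}$, a law that does not depend on $e$. Hence, for any $\eta\in(0,1)$,
$$
\Pr\big(\langle\hat\mu,e\rangle>\eta\|\hat\mu\|\big)\le\alpha^{-m}\sup_{\|y\|=1}\Pr_e\big(\langle y,e\rangle>\eta\big). \tag{13}
$$
Outside the event on the left, $\|\hat\mu-re\|\ge r\sqrt{1-\eta^2}$. It remains to give constructions for which (13) is $o(1)$. We then take $\eta$ small and, in (a) and (b), $\alpha'$ close to $\alpha$.

**(a)** Let $e$ be uniform on the sphere, so that (13) is at most $\alpha^{-m}\exp(-\eta^2d/2)$.

If $\alpha'\le1/2$, take $Q=N(0,I)$ and $\mathcal E_e=\{\langle x,e\rangle\ge z_{\alpha'}\}$. Truncating a Gaussian to a half-line reduces its variance, so the covariance is at most $I$. The mean is $r^*(\alpha')e$.

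If $\alpha'>1/2$, take
$$
Q=(2\alpha'-1)\delta_0+2(1-\alpha')\,N\Big(0,\frac{\alpha'}{1-\alpha'}I\Big),\qquad \mathcal E_e=\{\langle x,e\rangle\ge0\},
$$
where $\delta_0$ is the point mass at the origin. Then $P_e$ has second moment $I$ and mean $r^*(\alpha')e$.

**(b)** Let $Q$ have independent standardized Bernoulli$(\alpha')$ coordinates, and let $e$ be a uniformly random standard basis vector. Let $\mathcal E_e$ be the event that the corresponding coordinate is positive. Then $r=\sqrt{(1-\alpha')/\alpha'}$, and (13) is at most $\alpha^{-m}/(\eta^2d)$.

In (a) and (b), $Q$ is sub-Gaussian with a dimension-independent constant and $P_e\le Q/\alpha$. This gives the stated moment bounds.

**(c)** Let $Q$ be uniform on the $2d$ signed coordinate vectors of length $\sqrt d$. Let $e$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\mathcal E_e=\{\langle x,e\rangle>0\}$. Then $\alpha'=1/2$, and $P_e$ has second moment $I$ and mean $e$. By Hoeffding's inequality, (13) is at most $\alpha^{-m}\exp(-\eta^2d/2)$. ∎
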